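# Limit maps of steepest descent, resolvent and projection methods are dense in the nonexpansive retractions onto a convex set of infinite codimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Without a viscosity term, the standard methods for fixed point, equilibrium and variational inequality problems converge to a solution that depends on the starting point. This dependence, the limit map, is a nonexpansive retraction onto the solution set Θ. We prove an approximate converse. Let Θ be a nonempty closed convex set lying in a closed subspace of infinite codimension of a separable Hilbert space. Then every nonexpansive retraction onto Θ is approximated, uniformly on compact sets, by limit maps of steepest descent for smooth convex functions whose set of minimizers is exactly Θ. The same holds for the resolvent iteration, the gradient flow, the Mann iteration of a W-mapping, and alternating projections between a hyperplane and one convex set. If Θ is also bounded, every contraction into Θ from a bounded part of that subspace, at distance greater than diam Θ from Θ, is realized exactly by the subgradient flow of a lower semicontinuous convex function. In finite dimension, density fails for the gradient flow and for the constant-step gradient and proximal methods whenever Θ is compact and has dimension at least two.

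**AMS Subject Classification:** 47H09; 47H10; 47J25; 90C25.

**Keywords:** nonexpansive retraction, steepest descent method, equilibrium problem, W-mapping, alternating projections

## 1. Introduction

Throughout, $H$ is a separable real Hilbert space, $P_C$ is the metric projection onto a nonempty closed convex set $C$, and $F(T)$ is the fixed point set of a mapping $T$. For a bifunction $F:C\times C\to\mathbb R$ and an operator $B:C\to H$, write

$$EP(F)=\{x\in C: F(x,y)\ge0\ \ \forall y\in C\},\qquad VI(C,B)=\{x\in C:\langle Bx,y-x\rangle\ge0\ \ \forall y\in C\}.$$

A *nonexpansive retraction* onto a closed convex set $\Theta\ne\emptyset$ is a nonexpansive mapping $R:H\to\Theta$ that fixes each point of $\Theta$.

For nonexpansive $S$ and inverse strongly monotone $B$, Takahashi and Toyoda [1] studied

$$x_{n+1}=\gamma_nx_n+(1-\gamma_n)SP_C(x_n-\alpha_nBx_n).\tag{1.1}$$

They obtained weak convergence to a point of $F(S)\cap VI(C,B)$, identified only through the sequence itself. The hybrid steepest descent method of Yamada [2] and the viscosity method of Marino and Xu [3] add a slowly vanishing term that prescribes the limit. In this tradition, Onjai-uea, Jaiboon, Kumam and Humphries [4] considered

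$$\begin{cases}u_n=J^{F_M}_{r_{M,n}}\cdots J^{F_1}_{r_{1,n}}\big((1-\delta_n)x_n+\delta_nP_C(x_n-\alpha_nBx_n)\big),\\ x_{n+1}=\epsilon_n\gamma f(u_n)+\beta_nx_n+((1-\beta_n)I-\epsilon_nA)P_C(I-\lambda_nB)W_nu_n.\end{cases}\tag{1.2}$$

Here the $J_r^{F_k}$ are resolvents of bifunctions, and $W_n$ is the W-mapping of an infinite family of nonexpansive mappings. The terms carrying $\epsilon_n$ are there to select one common solution.

Behind these schemes lies the question in the title of Lemaire's article [5]: which solution does an iteration select when no such term is present? To make it precise, let $\mathcal F(\Theta)$ be the class of convex functions $\phi:H\to\mathbb R$ with 1-Lipschitz gradient and $\operatorname{argmin}\phi=\Theta$. Put $B=\nabla\phi$ and $F(x,y)=\phi(y)-\phi(x)$. Then $VI(H,B)=EP(F)=\Theta$ and $J^F_r=(I+rB)^{-1}$. For

$$\{\lambda_n\}\subset(0,1],\qquad\textstyle\sum_n\lambda_n=\infty,\tag{1.3}$$

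consider the following methods.

- **(M1)** $x_{n+1}=x_n-\lambda_nBx_n$.
- **(M2)** $x_{n+1}=J^F_{\lambda_n}x_n$.
- **(M3)** $u'(t)=-Bu(t)$.
- **(M4)** $x_{n+1}=(1-\lambda_n)x_n+\lambda_nWx_n$, where $W$ is a W-mapping (see Section 3) with $F(W)=\Theta$.
- **(M5)** $x_{n+1}=P_{C_1}P_{C_2}x_n$, where $C_1,C_2$ are closed and convex and $C_1\cap C_2=\Theta$.

Started at $x$, each method converges weakly to a point $Qx\in\Theta$. We call $Q$ its *limit map*. It is a nonexpansive retraction. When $\Theta$ is affine this forces $Q=P_\Theta$, but a general convex set has many nonexpansive retractions, which may fold or rotate parts of the space.

Lemaire [5,6] described the limit by an asymptotic variational principle. Baillon [7] and Hundal [8] constructed gradient flows and alternating projections with an orbit that does not converge strongly; see also [9]. Dauber et al. [10] gave convex examples in which gradient descent does not select the minimizer of a prescribed regularizer. Bolte and Pauwels [11] built pathological planar trajectories from nested convex sets. These constructions control particular orbits. To our knowledge, the closure of the set of limit maps has not been determined for any of the five methods.

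The closest universality results are those of Goujon [12] and of Murari, Furuya and Schönlieb [13]. They approximate any nonexpansive mapping between Euclidean spaces, on compact sets, by composing elementary layers with affine nonexpansive mappings. There the factors may change freely from layer to layer, and no solution set is prescribed. Here one function, or one pair of sets, must generate the whole evolution and have exactly the solution set $\Theta$.

In this article we prove three results.

1. If $\Theta$ lies in a closed subspace of infinite codimension, the closure of the limit maps of each of (M1)–(M5) is the set of all nonexpansive retractions onto $\Theta$ (Theorem 3.2 and Corollary 3.3). The hypothesis can always be arranged by passing to $H\oplus\ell_2$.
2. Under the same kind of hypothesis, and for bounded $\Theta$, a selection rule on a bounded set that satisfies the necessary inequalities with a uniform margin is realized exactly by a subgradient flow (Theorem 3.5).
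3. If $H$ is finite-dimensional and $\Theta$ is compact of dimension at least two, density fails for (M3), and for (M1) and (M2) with constant parameters (Theorem 3.7).

The sublevel sets of a single function are nested, so the main task is to realize a retraction $R$ by projections onto a *decreasing* chain of convex sets. We regard $x$ as a constant function in an $L^2$ space and send across it a narrow front that leaves the value $Rx$ behind. This is a smoothed, vector-valued form of Wiener's spiral $t\mapsto\mathbf 1_{[0,t]}$. The front is shaped so that its backward velocity is normal to the convex hull of $\Theta$ and of all present and future positions of all the points.

## 2. Preliminaries

We collect the known facts that are needed, followed by one elementary construction.

**Lemma 2.1.** [14] *Let $K\subset H$ be nonempty, closed and convex, and let $\psi$ be proper, lower semicontinuous and convex.*

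(i) *$z=P_Kx$ if and only if $z\in K$ and $\langle x-z,z-w\rangle\ge0$ for all $w\in K$. The mappings $P_K$ and $I-P_K=\nabla\frac12d(\cdot,K)^2$ are firmly nonexpansive.*

(ii) *The mapping $\operatorname{prox}_\psi=(I+\partial\psi)^{-1}$ is firmly nonexpansive, and $z=\operatorname{prox}_\psi x$ satisfies*

$$\|x-w\|^2-\|z-w\|^2\ge2(\psi(z)-\psi(w)),\qquad w\in H.\tag{2.1}$$

(iii) (Moreau) *A nonexpansive gradient of a convex function on $H$ is a proximal mapping.*

(iv) (Kirszbraun) *A nonexpansive mapping from a subset of $H$ into $H$ has a nonexpansive extension to $H$.*

**Lemma 2.2.** [14,15] *Each of (M1)–(M5) converges weakly to a point of $\Theta$ from every starting point.*

All steps of these methods are nonexpansive and fix the points of $\Theta$. By weak lower semicontinuity of the norm, every limit map is a nonexpansive retraction onto $\Theta$.

**Lemma 2.3.** [16] *For each $d$ there is a constant $C_d$ with the following property. If a bounded sequence in $\mathbb R^d$ satisfies $\|z^j-z^l\|\le\|z^i-z^l\|$ whenever $i\le j\le l$, then $\sum_n\|z^{n+1}-z^n\|\le C_d\operatorname{diam}\{z^n\}$.*

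**Lemma 2.4.** *For every $L\ge0$ there is a smooth function $\zeta$, supported in $[-1,1]$, such that*

$$\Gamma(\tau):=\int_{\mathbb R}\zeta'(\sigma)\big(\zeta(\sigma)-\zeta(\sigma-\tau)\big)\,d\sigma$$

*is nonnegative for $\tau\ge0$ and satisfies $\Gamma(\tau)\ge(L^2+1)\tau$ for $0\le\tau\le1$.*

*Proof.* Take $\zeta$ smooth, even and supported in $[-1,1]$, with $\zeta'<0$ on $(0,1)$. Since $\int\zeta\zeta'=0$,

$$\Gamma(\tau)=\int_0^1(-\zeta'(\sigma))\big(\zeta(\sigma-\tau)-\zeta(\sigma+\tau)\big)\,d\sigma .$$

This is nonnegative for $\tau\ge0$ and positive for $0<\tau\le1$. Also $\Gamma(0)=0$ and $\Gamma'(0)=\int\zeta'^2>0$. Hence $\Gamma(\tau)/\tau$ has a positive infimum on $(0,1]$, and a large multiple of $\zeta$ has the required properties. ∎

## 3. Main results

Given nonexpansive mappings $T_1,\dots,T_M$ of $H$ and numbers $0<\mu_k\le b<1$, their W-mapping is defined by

$$U_{M+1}=I,\qquad U_k=\mu_kT_kU_{k+1}+(1-\mu_k)I,\qquad W=U_1 .$$

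For an infinite family with a common fixed point one takes the pointwise limit as $M\to\infty$. The mapping $W$ is averaged, and $F(W)=\bigcap_kF(T_k)$ when this set is nonempty [17].

With all $\mu_k$ equal to a small $\mu$, the $k$-th mapping acts on the time scale $\mu^{-k}$. The first lemma uses this separation of scales to make one iteration perform a chain of projections in turn. We abbreviate $d(y)=d(y,\Theta)$.

**Lemma 3.1.** *Let $H=K_0\supset K_1\supset\dots\supset K_M=\Theta\neq\emptyset$ be closed and convex, let $P_k=P_{K_k}$, and let $0<\mu\le(10M)^{-2}$. Put*

$$\phi=\tfrac12\sum_{k=1}^M\mu^kd(\cdot,K_k)^2,$$

*and let $W$ be generated by $P_1,\dots,P_M$ with all weights equal to $\mu$. Then $\phi\in\mathcal F(\Theta)$. For every $x\in H$ and every sequence (1.3), each of (M1)–(M4) converges strongly from $x$ to a point $q\in\Theta$ with*

$$\|q-P_M\cdots P_1x\|\le5M\sqrt\mu\,d(x).$$

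*Proof.* We have $B=\sum_k\mu^k(I-P_k)$ and $\sum_k\mu^k\le2\mu\le1$. Thus $B$ is 1-Lipschitz, and

$$\tfrac12\mu^Md(y)^2\le\phi(y)\le\mu\,d(y)^2,\qquad\|By\|\le d(y).\tag{3.1}$$

In particular $\phi\in\mathcal F(\Theta)$. For $v\in K_{k-1}$ the first $k-1$ terms of $Bv$ vanish, so

$$\|Bv-\mu^k(v-P_kv)\|\le2\mu^{k+1}d(v).\tag{3.2}$$

Let $S$ be one step of (M1), (M2) or (M4) with parameter $\lambda\in(0,1]$, or the time-$\lambda$ map of (M3). We claim that for each $y\in K_{k-1}$ there is $\theta\in[0,(1+\lambda\mu^k)^{-1}]$ such that

$$\|Sy-v_\theta\|\le2\lambda\mu^{k+1}d(y),\qquad\text{where } v_\theta=P_ky+\theta(y-P_ky).\tag{3.3}$$

For every $\theta\in[0,1]$ we have $v_\theta\in K_{k-1}$, $P_kv_\theta=P_ky$ and $d(v_\theta)\le d(y)$.

For (M1), take $\theta=1-\lambda\mu^k$ and use (3.2) at $y$.

For (M2), take $\theta=(1+\lambda\mu^k)^{-1}$. By (3.2), $\|v_\theta+\lambda Bv_\theta-y\|\le2\lambda\mu^{k+1}d(y)$. Now apply the nonexpansive mapping $(I+\lambda B)^{-1}$.

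For (M3), the curve $v(t)=v_{\exp(-\mu^kt)}$ starts at $y$ and satisfies $\|v'+Bv\|\le2\mu^{k+1}d(y)$. Monotonicity of $B$ gives (3.3) with $\theta=e^{-\lambda\mu^k}$.

For (M4), note that $U_ky\in K_{k-1}$. Downward induction gives $U_jy=y+\mu(U_{j+1}y-y)\in K_{k-1}$ for $j<k$. Therefore

$$Wy=y+\mu^k(P_kU_{k+1}y-y).$$

Moreover $\|U_{k+1}y-y\|\le2\mu\,d(y)$, because a nonexpansive mapping that fixes $\Theta$ moves $y$ by at most $2d(y)$. So (3.3) holds with $\theta=1-\lambda\mu^k$.

Now put $r=d(x)$, $y_0=x$ and $y_k=P_ky_{k-1}$. For (M3) use steps of length one. Divide an initial part of the steps into $M$ consecutive blocks, so that the parameters in block $k$ have a sum $s_k\in[\mu^{-k-1/2},2\mu^{-k-1/2}]$.

Apply (3.3) repeatedly through block $k$, starting from $y_{k-1}$. The comparison points stay on the segment $[y_{k-1},y_k]$. The last one is within $r/(1+s_k\mu^k)\le r\sqrt\mu$ of $y_k$, and the errors add up to at most $2s_k\mu^{k+1}r\le4r\sqrt\mu$. Since the steps are nonexpansive, block $k$ maps $y_{k-1}$ to within $5r\sqrt\mu$ of $y_k$.

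After the $M$ blocks the iterate is therefore within $5Mr\sqrt\mu\le r/2$ of $y_M\in\Theta$. It remains so, because all steps fix $y_M$. Restarting the argument repeatedly shows that $d(x_n)\to0$. Finally $\|x_m-x_n\|\le2d(x_n)$ for $m\ge n$, and likewise for the flow, so the convergence is strong. ∎

We now state the principal result.

**Theorem 3.2.** *Let $\Theta\subset H$ be nonempty, closed and convex, and let $D\subset H$ be nonempty and bounded. Suppose that $\Theta\cup D$ lies in a closed subspace $H_0$ of infinite codimension. Let $R:D\to\Theta$ satisfy*

(R1) *$\|Rx-Ry\|\le\|x-y\|$ for all $x,y\in D$;*

(R2) *$\|Rx-p\|\le\|x-p\|$ for all $x\in D$ and $p\in\Theta$.*

*Then for every $\varepsilon>0$ there exist*

- *a function $\phi\in\mathcal F(\Theta)$,*
- *a W-mapping generated by finitely many metric projections, with $F(W)=\Theta$,*
- *a closed hyperplane $C_1$ and a closed convex set $C_2$, with $C_1\cap C_2=\Theta$,*

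*such that, for every $x\in D$ and every sequence (1.3), each of (M1)–(M5) converges strongly from $x$ to a point of $\Theta$ within $\varepsilon$ of $Rx$.*

*Proof.* The argument has six steps.

**Step 1.** We construct a path between $Rx$ and $x$.

For $x\in D$ put

$$g_x=x-Rx,\qquad m_x=\tfrac12(x+Rx),\qquad q_x=\langle g_x,m_x\rangle .$$

These are bounded on $D$. Choose a smooth function $\chi$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Choose smooth functions $a,b$ supported in $[0,1]$ with $\int a'b=\frac12$. Then $\int ab'=-\frac12$ and $\int aa'=\int bb'=0$. Define

$$Y_x(\sigma)=\big(Rx+\chi(\sigma)g_x,\ \ a(\sigma)m_x+b(\sigma)g_x,\ \ a(\sigma)q_x+b(\sigma)\big)\in H_0\oplus H_0\oplus\mathbb R .$$

We identify $H_0$ with the first summand. Then $Y_x=Rx$ for $\sigma\le0$ and $Y_x=x$ for $\sigma\ge1$.

The three coordinates contribute to $\int\langle Y_x',Y_x-Y_y\rangle\,d\sigma$ the amounts

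$$q_x-\langle g_x,m_y\rangle,\qquad\tfrac12\big(\langle g_x,m_y\rangle-\langle g_y,m_x\rangle\big),\qquad-\tfrac12(q_x-q_y),$$

respectively. Their sum is $\frac12\langle g_x-g_y,m_x-m_y\rangle$. By (R1),

$$\int\langle Y_x',Y_x-Y_y\rangle\,d\sigma=\tfrac14\big(\|x-y\|^2-\|Rx-Ry\|^2\big)\ge0 .\tag{3.4}$$

For $p\in\Theta$, (R2) gives

$$\int\langle Y_x',Y_x-p\rangle\,d\sigma=\tfrac12\big(\|x-p\|^2-\|Rx-p\|^2\big)\ge0 .\tag{3.5}$$

**Step 2.** We extend (3.4) to all forward shifts.

Let $L=\sup_{x,\sigma}\|Y_x'(\sigma)\|$, take $\zeta$ from Lemma 2.4, and put

$$Z_x=(Y_x,\zeta)\in E:=H_0\oplus H_0\oplus\mathbb R^2 .$$

We claim that, for $x,y\in D$, $p\in\Theta$ and $\tau\ge0$,

$$\int\langle Z_x'(\sigma),Z_x(\sigma)-Z_y(\sigma-\tau)\rangle\,d\sigma\ge0,\qquad\int\langle Z_x',Z_x-p\rangle\,d\sigma\ge0 .\tag{3.6}$$

The second inequality is (3.5), since $\int\zeta\zeta'=0$. In the first, the last coordinate contributes $\Gamma(\tau)$.

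If $\tau\le1$, the other coordinates contribute at least $-L^2\tau$, by (3.4) and the bound $\|Y_y(\sigma)-Y_y(\sigma-\tau)\|\le L\tau$. This is outweighed by $\Gamma(\tau)$.

If $\tau\ge1$, then $Y_y(\sigma-\tau)=Ry\in\Theta$ on the support of $Y_x'$. So (3.5) and $\Gamma(\tau)\ge0$ apply.

Note that $Z_x=Rx$ for $\sigma\le-1$ and $Z_x=x$ for $\sigma\ge1$. Fix $L_1$ with $\|Z_x'\|,\|Z_x''\|\le L_1$ for all $x$ and $\sigma$.

**Step 3.** We construct a decreasing family of convex sets.

For $N>2$ let $\mathcal K=L^2([0,N];E)$, with the probability measure $d\omega/N$. The constant functions give an isometric copy of $H_0$ in $\mathcal K$. Choose a closed hyperplane $C_1\supset H_0$ of $H$. Since $\mathcal K$ is separable and $H_0$ has infinite codimension in $C_1$, the identity of $H_0$ extends to a linear isometry of $\mathcal K$ into $C_1$. We may thus assume $H_0\subset\mathcal K\subset C_1$.

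For $1\le t\le N-1$ define

$$z_t(x)=Z_x(\cdot-t),\qquad n_t(x)=Z_x'(\cdot-t),$$

$$K(t)=\overline{\operatorname{conv}}\big(\Theta\cup\{z_s(y):y\in D,\ t\le s\le N-1\}\big).$$

The sets $K(t)$ decrease as $t$ grows. The support of $n_t(x)$ lies in $[0,N]$. Hence (3.6), with $\tau=s-t$, shows that $\langle n_t(x),z_t(x)-w\rangle\ge0$ for all $w\in K(t)$. By Lemma 2.1(i),

$$P_{K(t)}\big(z_t(x)+h\,n_t(x)\big)=z_t(x),\qquad h\ge0 .\tag{3.7}$$

**Step 4.** We approximate $R$ by a decreasing chain of projections.

For $M\ge2$ let $h=(N-2)/(M-1)$ and $t_k=1+kh$. Put $K_k=K(t_k)$ for $1\le k<M$, $K_M=\Theta$, and $P_k=P_{K_k}$. Taylor's formula gives $\|z_{t-h}(x)-z_t(x)-hn_t(x)\|\le L_1h^2/2$. Together with (3.7), this yields

$$\|P_kz_{t_{k-1}}(x)-z_{t_k}(x)\|\le L_1h^2/2,\qquad1\le k<M .$$

The functions $z_1(x)-x$ and $z_{N-1}(x)-Rx$ are bounded by $2L_1$, and each vanishes outside an interval of length $2$. Their norms are thus at most $2L_1\sqrt{2/N}$. Since projections are nonexpansive and $P_MRx=Rx$,

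$$\sup_{x\in D}\|P_M\cdots P_1x-Rx\|\le4L_1\sqrt{\frac2N}+\frac{L_1N^2}{2(M-1)} .$$

Choose first $N$ and then $M$ so that the right side is at most $\varepsilon/2$.

**Step 5.** We treat (M1)–(M4).

Let $r=\sup_{x\in D}d(x)$. Choose $0<\mu\le(10M)^{-2}$ with $5Mr\sqrt\mu\le\varepsilon/2$ and $\mu r^2\le1$. The function $\phi$ and the mapping $W$ of Lemma 3.1 have the required properties.

**Step 6.** We treat (M5).

We use the link between alternating projections and proximal iterations (compare [9]). Let $e$ be a unit normal to $C_1$ and put

$$C_2=\{v+te:v\in C_1,\ t\ge\phi(v)\}.$$

Then $C_1\cap C_2=\Theta$. For $x_n\in C_1$, the point $x_{n+1}=P_{C_1}P_{C_2}x_n$ minimizes $\|v-x_n\|^2+\phi(v)^2$ over $v\in C_1$. Since $B(C_1)\subset C_1$, we obtain

$$x_{n+1}+\lambda_nBx_{n+1}=x_n,\qquad\lambda_n:=\phi(x_{n+1})\le\phi(x_n).$$

Let $x_1=x\in D$. Then $\lambda_n\le1$ by (3.1). If $x\in\Theta$, the sequence is constant, and $Rx=x$ by (R2).

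Suppose $x\notin\Theta$. By (3.1), $d(x_n)\le(1+\lambda_n)d(x_{n+1})$, so every $\lambda_n$ is positive. If $\sum\lambda_n$ were finite, this inequality would keep $d(x_n)$ away from zero. Then (3.1) would keep $\lambda_n$ away from zero, a contradiction. Hence $\{x_n\}$ is a sequence (M2) satisfying (1.3), and Step 5 applies. ∎

**Corollary 3.3.** *Let the nonempty closed convex set $\Theta$ lie in a closed subspace of infinite codimension. Fix one of (M1)–(M5) and a sequence (1.3). For a mapping $R:H\to H$ the following are equivalent:*

(i) *$R$ is a nonexpansive retraction onto $\Theta$;*

(ii) *$R$ is the limit, uniformly on compact sets, of a sequence of limit maps of that method with solution set $\Theta$.*

*Proof.* Pointwise limits of nonexpansive retractions onto $\Theta$ are again such retractions, so (ii) implies (i).

Conversely, let $\{v_j\}$ be dense in $H$. Theorem 3.2, with $D=\{v_1,\dots,v_j\}$ and $\varepsilon=1/j$, gives limit maps $Q_j$ that converge to $R$ at every $v_i$. All these mappings are nonexpansive, so the convergence is uniform on compact sets. ∎

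**Corollary 3.4.** *Let $S_n:C\to C$ be nonexpansive mappings that fix every point of a nonempty closed convex set $\Theta\subset C$. Let $D\subset C$ be bounded, and suppose that $S_n\cdots S_1x\rightharpoonup Rx\in\Theta$ for each $x\in D$. Then the conclusion of Theorem 3.2 holds for $R$ in $H\oplus\ell_2$.*

*Proof.* Conditions (R1) and (R2) pass to weak limits. ∎

This covers (1.1), and (1.2) with $\epsilon_n=0$, whenever their steps are nonexpansive and they converge weakly to common solutions. Up to $\varepsilon$, the selection made by an infinite family, a system of equilibrium problems and a variational inequality together is also made by one hyperplane and one convex set in $H\oplus\ell_2$.

For the discrete methods, $\varepsilon$ cannot be replaced by $0$ in Theorem 3.2. Take a unit vector $e$, $\Theta=[0,e]$, $D=\{-e\}$ and $R(-e)=e$. A sequence from $-e$ with weak limit $e$ would have constant norm. But an averaged mapping that fixes $0$ and preserves the norm of a point fixes that point.

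With a margin in (R1) and (R2), and a possibly nonsmooth function, the continuous method realizes $R$ exactly.

**Theorem 3.5.** *Let $\Theta$, $D$ and $H_0$ be as in Theorem 3.2, with $\Theta$ bounded. Suppose that $R:D\to\Theta$ satisfies, for some $\eta<1$ and $\delta>0$,*

$$\|Rx-Ry\|\le\eta\|x-y\|,\qquad\|Rx-p\|^2\le\|x-p\|^2-\delta\qquad(x,y\in D,\ p\in\Theta).$$

*Then there is a proper lower semicontinuous convex function $\phi$ with $\operatorname{argmin}\phi=\Theta$ and $D\subset\overline{\operatorname{dom}\phi}$ such that, for every $x\in D$, the solution of*

$$u'(s)\in-\partial\phi(u(s))\quad(s>0),\qquad u(0)=x,$$

*converges strongly to $Rx$. In particular, if $\operatorname{dist}(D,\Theta)>\operatorname{diam}\Theta$, this holds for every contraction $R:D\to\Theta$.*

*Proof.* **Step 1.** We construct a path for which the integrand in (3.4) is nonnegative.

For large $\rho$ define vectors in $\mathbb R^2$ by

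$$w_0=(\rho,0),\qquad w_x=\Big(\xi_x,\sqrt{\rho^2-\xi_x^2}\Big),\qquad\xi_x=\frac{\|x\|^2-\|Rx\|^2}{2\rho},$$

and let $V_x=(Rx,w_0+w_x)$. Then $\|V_x\|^2=\|x\|^2+2\rho^2$. The Lipschitz constant of $x\mapsto w_x$ on $D$ is $O(1/\rho)$. Fix $\rho$ so that $x\mapsto V_x$ is a contraction.

In $H_0\oplus H_0\oplus\mathbb R^2$, join $Rx$ to $x$ by the following three arcs, each with $0\le\theta\le\pi/2$:

$$(\cos\theta\,Rx,\ \sin\theta\,Rx,\ \sin\theta\,w_0),\qquad(0,\ Rx,\ w_0+\sin\theta\,w_x),\qquad(\sin\theta\,x,\ \cos\theta\,V_x).$$

The last arc is a form of Alexander's monotone motion [18]. Writing $Y_x$ for the path, the values of $\langle\partial_\theta Y_x,Y_x-Y_y\rangle$ on these arcs are

$$0,\qquad\tfrac14\sin2\theta\,\|w_x-w_y\|^2,\qquad\tfrac14\sin2\theta\,\big(\|x-y\|^2-\|V_x-V_y\|^2\big).$$

Traverse the arcs for $\sigma\in[0,1]$ by a smooth monotone parametrization, independent of $x$, that is stationary near the ends of each arc. Extend $Y_x$ by constants. Define $L$, $\zeta$ and $Z_x=(Y_x,\zeta)$ as before, now with values in $E=H_0\oplus H_0\oplus\mathbb R^3$.

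Below, $c$ and $C$ denote positive constants independent of $x,y,t,\tau$. The functions $Z_x,Z_x',Z_x''$ are uniformly bounded, and

$$\|Z_x'-Z_y'\|\le C\|x-y\|,\qquad\langle Z_x',Z_x-Z_y\rangle\ge0,\qquad\int\langle Z_x',Z_x-Z_y\rangle\ge c\|x-y\|^2 .\tag{3.8}$$

**Step 2.** We let the front cross the whole line.

For $0<\kappa\le1$ let $\mathcal K=L^2(\mathbb R;E)$ with the probability density $\nu(\omega)=\frac\kappa2e^{-\kappa|\omega|}$. As before we may assume $H_0\subset\mathcal K\subset H$. Define $z_t(x)$ and $n_t(x)$ by the same formulas, for all $t\in\mathbb R$. Then $\partial_tz_t(x)=-n_t(x)$. By dominated convergence, $z_t(x)\to x$ as $t\to-\infty$ and $z_t(x)\to Rx$ as $t\to\infty$.

Put $\varrho(\sigma)=\nu(t+\sigma)/\nu(t)$, which lies in $[e^{-\kappa},e^\kappa]$ for $|\sigma|\le1$. Set

$$A=\frac{\|n_t(x)\|^2}{\nu(t)}=\int\|Z_x'\|^2\varrho,\qquad G=\frac{\langle n_t(x),z_t(x)-z_{t+\tau}(y)\rangle}{\nu(t)} .$$

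The coordinate $\zeta$ ensures that $c\le A\le C$. We split

$$G=\int\langle Z_x',Z_x-Z_y\rangle\varrho\,d\sigma+\int\langle Z_x'(\sigma),Z_y(\sigma)-Z_y(\sigma-\tau)\rangle\varrho\,d\sigma .\tag{3.9}$$

By (3.8) and Taylor's formula, $G\ge c\|x-y\|^2+A\tau-C|\tau|\|x-y\|-C\tau^2$. Hence there is $C_*\ge1$ with

$$G/A\ge\tau-C_*\tau^2,\qquad\tau\in\mathbb R .\tag{3.10}$$

For $0\le\tau\le1$, the second integral in (3.9) is at least $\Gamma(\tau)-L^2\tau-C\kappa\tau\ge(1-C\kappa)\tau$. For $\tau\ge1$, comparison with $\varrho=1$ and the identity in (3.5) give $G\ge\delta/2-C\kappa$. The latter bound also holds with any $p\in\Theta$ in place of $z_{t+\tau}(y)$, since $\Theta$ is bounded. These constants do not depend on $\kappa$. Fixing $\kappa$ small, we find $c_*>0$ with

$$G/A\ge c_*\min\{\tau,1\}\quad(\tau\ge0),\qquad\frac{\langle n_t(x),z_t(x)-p\rangle}{\|n_t(x)\|^2}\ge c_*\quad(p\in\Theta).\tag{3.11}$$

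**Step 3.** We define $\phi$.

We use the classical device of exponential convexification (compare [19]). Let $\tau_0=1/(2C_*)$ and $\Lambda=\max\{4C_*,1/(c_*\tau_0)\}$. Then

$$G/A\ge(1-e^{-\Lambda\tau})/\Lambda,\qquad\tau\in\mathbb R .\tag{3.12}$$

Indeed, the right side is at most $\tau-\Lambda\tau^2/2$ for $\tau\le0$. It is at most $\tau/(1+\Lambda\tau/2)\le\tau-C_*\tau^2$ for $0\le\tau\le\tau_0$. It is at most $1/\Lambda\le c_*\tau_0$ for $\tau\ge\tau_0$. So (3.10) covers the first two ranges and (3.11) the third.

Consider the continuous affine functions

$$\ell_{t,x}(v)=e^{-\Lambda t}\left(1+\Lambda\frac{\langle n_t(x),v-z_t(x)\rangle}{\|n_t(x)\|^2}\right).$$

By (3.12), $\ell_{t,x}(z_s(y))\le e^{-\Lambda s}$, with equality when $(s,y)=(t,x)$. By (3.11), $\ell_{t,x}\le0$ on $\Theta$. Moreover $d(z_s(y))^2\le\|z_s(y)-Ry\|^2\le C_0e^{-\kappa s}$ for some $C_0>0$ and all $s,y$. Define

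$$\phi=\max\Big\{\big(d(\cdot)^2/C_0\big)^{\Lambda/\kappa},\ \sup_{t\in\mathbb R,\,x\in D}\ell_{t,x}\Big\}.$$

This function is convex, lower semicontinuous and nonnegative, and it vanishes exactly on $\Theta$. It satisfies $\phi(z_t(x))=e^{-\Lambda t}=\ell_{t,x}(z_t(x))$, so

$$\Lambda e^{-\Lambda t}\,n_t(x)/\|n_t(x)\|^2\in\partial\phi(z_t(x)).$$

**Step 4.** We identify the trajectories.

Put $s(t)=\Lambda^{-1}\int_{-\infty}^te^{\Lambda r}\|n_r(x)\|^2dr$. Since $\|n_r(x)\|^2$ is comparable to $e^{-\kappa|r|}$ and $\Lambda>\kappa$, this is a $C^1$ diffeomorphism of $\mathbb R$ onto $(0,\infty)$. The curve $u(s(t))=z_t(x)$ solves $u'\in-\partial\phi(u)$. It tends to $x$ as $s\to0$ and to $Rx$ as $s\to\infty$. Monotonicity of $\partial\phi$ makes it the only solution starting at $x$. ∎

It remains to show that finitely many spare dimensions do not suffice. We use a configuration that extends the triangle with flaps studied by Belk and Connelly [20] and by Cheng, Tan and Zheng [21].

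Let $u_0,u_1,u_2$ be unit vectors in a plane with sum zero. Let $X$ consist of the following seventeen pairs $(s,w)$, where $k,i\in\{0,1,2\}$ and $i\ne k$:

$$o=(0,0),\quad v_k=(-u_k,0),\quad b_{ki}=(-u_k,u_i),\quad c_{ki}=(-2u_k,u_i),\quad m=(-u_0,\tfrac12u_1).$$

They lie in the graph of the subdifferential of $s\mapsto\max\{0,\max_i\langle u_i,s\rangle-\frac12\}$. Hence any two of them satisfy

$$\|\Delta s+\Delta w\|^2-\|\Delta s-\Delta w\|^2=4\langle\Delta s,\Delta w\rangle\ge0 ,\tag{3.13}$$

where $\Delta$ denotes their difference. Thus the points $s+w$ are distinct, and $s+w\mapsto s-w$ is nonexpansive. Call two elements of $X$ a *bar*, of length $\|\Delta s+\Delta w\|$, if (3.13) vanishes for them. For $o$ and $m$ its value is $1$.

**Lemma 3.6.** *The bars connect $X$. If $z:X\to\mathbb R^d$ gives every bar its length, then*

$$z(o)+z(c_{01})=2z(m),\qquad\sum_{k\ne i}z(c_{ki})=6z(o).\tag{3.14}$$

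*Proof.* Let $\{i,k,l\}=\{0,1,2\}$. All pairs within each of the following groups are bars:

1. $\{o,v_0,v_1,v_2\}$;
2. $\{v_k,v_l,b_{ki},b_{li}\}$;
3. $\{v_k,b_{ki},b_{kl}\}$, together with $m$ if $k=0$;
4. $\{b_{ki},b_{kl},c_{ki},c_{kl}\}$;
5. $\{b_{ki},b_{li},c_{ki},c_{li}\}$.

These groups connect $X$. On each of them, $z$ preserves the affine relations among the points $s+w$ and the inner products of their differences.

Normalize $z(o)=0$ and put $e_k=z(v_k)$. Group 1 gives $\sum e_k=0$. By group 2, $f_i=z(b_{ki})-e_k$ does not depend on $k$. By group 3, the $f_i$ have the same Gram matrix as the $u_i$, so $\sum f_i=0$; also $z(m)=e_0+\frac12f_1$.

By group 4, $r_k=z(c_{ki})-z(b_{ki})$ does not depend on $i$. By group 5, $r_k-r_l=e_k-e_l$, and the $r_k$ have the same Gram matrix as the $u_k$. Hence $\sum r_k=0$, and so $r_k=e_k$. Therefore $z(c_{ki})=2e_k+f_i$, which gives (3.14). ∎

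**Theorem 3.7.** *Let $H=\mathbb R^d$, and let $\Theta$ be a compact convex set of dimension at least two. There exist a nonexpansive retraction $R$ onto $\Theta$, a finite set $D$ and $\varepsilon>0$ such that*

$$\max_{x\in D}\|Qx-Rx\|\ge\varepsilon$$

*whenever $\phi\in\mathcal F(\Theta)$ and $Q$ is the limit map of (M3), or of (M1) or (M2) with constant $\lambda_n$.*

*Proof.* **Step 1.** We choose $R$ and reduce to proximal iterations.

The set $\Theta$ contains a two-dimensional disc, with center $p_0$, say. Take the $u_i$ parallel to it. For $i=(s,w)\in X$ put

$$x_i=p_1+\rho(s+w),\qquad Rx_i=p_0+\rho(s-w).$$

Choose $\rho>0$ so small that every $Rx_i$ lies in $\Theta$, and $p_1$ so far away that $d(x_i)\ge\operatorname{diam}\Theta$ for every $i$. Then (R1) and (R2) hold on $D=\{x_i\}$. Extend $R$ by the identity on $\Theta$, apply Lemma 2.1(iv), and compose with $P_\Theta$. This gives a nonexpansive retraction. From now on, bar lengths are multiplied by $\rho$.

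By Lemma 2.1(iii), a step of (M1) is a proximal mapping, as is a step of (M2). The limit map $Q$ of (M3) is a pointwise limit of limit maps of (M2) with constant parameters tending to zero. To see this, fix a time $t$ at which the flow is close to $Qx$. For small $\lambda$, the point $(I+\lambda B)^{-\lfloor t/\lambda\rfloor}x$ is also close to $Qx$, and later iterates remain so.

It is therefore enough to exclude, for small $\varepsilon$, a limit map $Q=\lim_n\operatorname{prox}_\psi^n$ with $\|Qx_i-Rx_i\|\le\varepsilon$ for all $i$. Suppose that one exists, and write

$$z_i^n=\operatorname{prox}_\psi^nx_i,\qquad a_i^n=z_i^{n-1}-z_i^n\in\partial\psi(z_i^n),\qquad\alpha_n=\max_i\|a_i^n\|\qquad(n\ge1).$$

The $\alpha_n$ are nonincreasing. The values of $\psi$ do not increase along an orbit, so (2.1) shows that each orbit satisfies the hypothesis of Lemma 2.3. Its diameter is at most $2\|x_i-Qx_i\|$. Hence $\sum_n\alpha_n\le C$, with $C$ independent of $\psi$ and of $\varepsilon\le1$.

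**Step 2.** We show that the points stay at nearly the same level of $\psi$.

The mapping $Q$ is nonexpansive and constant on orbits. So for every bar $\{i,j\}$ and all $n,l\geq 0$,

$$\|z_i^n-z_j^n\|\le\|x_i-x_j\|,\qquad\|z_i^l-z_j^n\|\ge\|x_i-x_j\|-2\varepsilon .\tag{3.15}$$

Put $\beta=2\sqrt{\varepsilon\operatorname{diam}D}$. Firm nonexpansiveness and (3.15) give $\|a_i^n-a_j^n\|\le\beta$ on bars.

The subgradient inequality gives $\psi(z_i^{n+l})\ge\psi(z_i^n)-l\alpha_n^2$. Sum (2.1) over the $k$ steps following $z_i^n$, with $w=z_j^n$, and use (3.15). For a bar this gives

$$\beta^2\ge2k\big(\psi(z_i^n)-\psi(z_j^n)\big)-k(k+1)\alpha_n^2 .$$

If $\alpha_n>0$, take $k=\lceil\beta/\alpha_n\rceil$ to obtain $\psi(z_i^n)-\psi(z_j^n)\le\alpha_n(\alpha_n+\beta)$. Any two elements of $X$ are joined by at most sixteen bars. The subgradient inequality therefore yields

$$\langle a_i^n,z_i^n-z_j^n\rangle\ge-E_n\quad\text{for all }i,j\in X,\qquad E_n:=16\alpha_n(\alpha_n+\beta).\tag{3.16}$$

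This is trivial if $\alpha_n=0$.

**Step 3.** We show that the distance between $z_o^n$ and $z_m^n$ cannot decrease enough.

By (3.15), Lemma 3.6 and compactness, both relations (3.14) hold for $z^n$ up to an error of norm at most $\gamma$. Here $\gamma$ is independent of $n$ and $\psi$, and tends to $0$ with $\varepsilon$. Combining these relations with (3.16), we get successively

$$\langle a_m^n,z_m^n-z_o^n\rangle\le E_n+\gamma\alpha_n,$$

$$\langle a_o^n,z_o^n-z_{c_{01}}^n\rangle\le5E_n+\gamma\alpha_n,$$

$$2\langle a_o^n,z_o^n-z_m^n\rangle\le5E_n+2\gamma\alpha_n .$$

Consequently $\delta_n:=\|z_o^{n-1}-z_m^{n-1}\|^2-\|z_o^n-z_m^n\|^2$ satisfies

$$\delta_n\le7E_n+4\gamma\alpha_n+4\alpha_n^2=116\alpha_n^2+(112\beta+4\gamma)\alpha_n .$$

On the other hand, $\{o,v_0\}$ and $\{v_0,m\}$ are bars. So $\|a_o^n-a_m^n\|\le2\beta$, and $\delta_n\le4\beta\operatorname{diam}D$. The minimum of two nonnegative numbers is at most their geometric mean, so

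$$\delta_n\le\Big(\sqrt{464\,\beta\operatorname{diam}D}+112\beta+4\gamma\Big)\alpha_n .$$

Since $\sum\alpha_n\le C$, the sum $\sum\delta_n$ tends to $0$ with $\varepsilon$, uniformly in $\psi$. But

$$\sum_n\delta_n=\|x_o-x_m\|^2-\|Qx_o-Qx_m\|^2=\rho^2+O(\varepsilon).$$

This is a contradiction for small $\varepsilon$. ∎

Corollary 3.3 and Theorem 3.7 together give a dichotomy.

**Corollary 3.8.** *Let $\Theta\subset H$ be compact and convex with $2\le\dim\Theta<\infty$. Consider (M3), or (M1) or (M2) with a constant parameter. Its limit maps are dense in the nonexpansive retractions onto $\Theta$, for uniform convergence on compact sets, if and only if $H$ is infinite-dimensional.*
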